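# Learning Zero-Sum Linear-Quadratic Games Efficiently with $\sqrt{T}$ Regret against Any Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for zero-sum Linear-Quadratic games with unknown dynamics. Its regret with respect to the value of the game is $\widetilde O(\sqrt T)$ against every adaptive opponent whose actions are observed, however large those actions are. No excitation of the data is required, which answers a question of Wang, Sun and Malikopoulos (2026).

## 1 Introduction

In a zero-sum Linear-Quadratic (LQ) game, two players steer the same noisy linear system, and one pays the other a quadratic function of the state and the actions. This is the basic continuous model of competitive reinforcement learning, and it is also the game behind $H_\infty$ control (Başar and Bernhard, 1995). When the dynamics are known, a Riccati equation gives the value of the game and a policy that secures it.

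Can a player who does not know the dynamics still secure the value, whatever the other player does? For finite games this question has been studied since R-max (Brafman and Tennenholtz, 2002). For LQ games, the guarantees we know of need the opponent's help. Liu and Guo (2022) reach the equilibrium asymptotically when both players inject exploration noise. Wang et al. (2026) prove $O(\sqrt T)$ regret for an algorithm that controls both players, assuming that the joint data are persistently exciting, and they ask whether that assumption can be relaxed.

An opponent has no reason to supply excitation. If it plays $v=Lx$, as it does at equilibrium, then the systems $(A+XL,\,B,\,D-X)$ produce the same data for every matrix $X$, whatever the learner does. The effect of the opponent's action therefore cannot be identified. Moreover, the opponent may reveal a new direction at any time and at any magnitude, so one feedback gain computed from a wrong model can cause an unbounded loss.

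We give an efficient algorithm with $\widetilde O(\sqrt T)$ regret in this setting. To our knowledge, no sublinear bound against arbitrary opponents was known, even without computational constraints. The algorithm is deterministic and can be run by either player. Against a fixed linear opponent it also matches the cost of the best response. The minimizer needs one initial gain that keeps its worst-case cost finite, and it needs to observe the opponent's actions. We show that neither requirement can simply be dropped.

Our starting point is the idea with which Cohen, Koren and Mansour (2019) made optimism efficient for a single controller. Instead of searching for the most favorable model, they keep the least-squares model and subtract a term of order $\sqrt T\,V^{-1}$ from its Riccati inequality, where $V$ is the Gram matrix of the data. Their analysis relies on a warm-up that makes this term small in every direction. In a game there is no such warm-up, and the term may remain huge forever.

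We use the fact that a large negative term only makes the *opponent's* problem more concave. The opponent can then be eliminated in closed form. What remains for the learner is a nonconvex quadratic program over a ball, whose semidefinite relaxation is exact. To withstand unbounded actions, the learner never changes its feedback gain. Everything it learns goes into a bounded response to the estimated noise, and this turns out to be enough to secure the value.

### 1.1 Related work

Regret against the game value has been bounded for finite average-reward games (Wei et al., 2017; Jafarnia-Jahromi et al., 2024), for episodic games with function approximation (Xie et al., 2020; Jin et al., 2022), and for finite episodic games with hidden opponent actions (Liu et al., 2026b). These results require bounded payoffs. Our benchmark improves when the opponent uses only part of its strategy space, much like the empirical Nash value of Liu et al. (2026a).

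For LQ games, Zhang et al. (2019) and Bu et al. (2019) compute equilibria by policy gradients. Chu et al. (2026) prove convergence in general-sum games when every player follows a prescribed learning rule. Minimax adaptive control (Rantzer, 2021) treats unbounded disturbances, but seeks a finite gain rather than the value of the true game. Nonstochastic control (Hazan et al., 2020; Simchowitz, 2020) covers opponents that play a bounded sequence fixed in advance.

For a single controller, certainty equivalence with exploration noise has $\sqrt T$ regret, which is optimal (Mania et al., 2019; Simchowitz and Foster, 2020). That method depends on identifying the system. Abeille and Lazaric (2020) give another efficient relaxation of optimism for a single controller.

We borrow several tools:

- The confidence sets and episodes are those of Abbasi-Yadkori and Szepesvári (2011).
- Disturbance-action policies were brought to online control by Agarwal et al. (2019). Cassel et al. (2022) combined them with optimism and clipped noise estimates.
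- Ghai et al. (2021) optimize such policies by trust-region methods when the dynamics are known.
- That one equilibrium path has many feedback representations is classical (Başar and Olsder, 1999).

## 2 Preliminaries

**Notation.** For a symmetric matrix $M$, write $M[y]=y^\top My$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norm of a sequence of vectors is the Euclidean norm of their concatenation. We often use

$$|M[y]-M[y']|\le \|M\|\,\|y-y'\|\,(\|y\|+\|y'\|).\tag{1}$$

### 2.1 Problem Setting and Background

**Linear-Quadratic games.** The state $x_t\in\mathbb R^d$ starts at $x_1=0$. In round $t$ the learner sees $x_t$ and chooses $u_t\in\mathbb R^k$. The opponent chooses $v_t\in\mathbb R^m$, which is then revealed. With $z_t=(x_t,u_t,v_t)\in\mathbb R^n$, the learner's cost and the next state are

$$c_t=C[z_t],\qquad x_{t+1}=\Theta_\star z_t+w_t,\qquad \Theta_\star=(A\;B\;D).$$

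The noise $w_t\sim\mathcal N(0,I)$ is independent of everything that precedes it. Any known nonsingular covariance reduces to this case by a change of coordinates. We allow any symmetric $C$, and call the game *standard* if $C=\operatorname{diag}(Q,R,-S)$ with $Q,R,S\succ0$.

Let $\Pi$ be the map $z\mapsto x$, and for symmetric $P$ define

$$G(P,\Theta)=C+\Theta^\top P\Theta-\Pi^\top P\Pi .$$

The equilibrium gains of a standard game, stacked as $E=(I;K_\star;L_\star)$, come from the stabilizing solution of the Riccati equation $G(P_\star,\Theta_\star)E=0$. The value of the game is $J^\star=\operatorname{Tr}P_\star$.

**Problem definition.** The learner knows $C$ but not $\Theta_\star$. The opponent may know $\Theta_\star$, the learner's algorithm, and the whole history including $u_t$. Its actions are unrestricted. The regret is

$$R_T=\sum_{t=1}^T(c_t-J^\star).$$

**Our assumptions.** The learner is given a number $\kappa\ge2$ and a gain $K_0\in\mathbb R^{k\times d}$. Let $F$ be the map $z\mapsto u-K_0x$. We assume:

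(i) $\|\Theta_\star\|,\|C\|,\|F\|\le\kappa$.

(ii) For some matrix $0\preceq P_0\preceq\kappa I$, unknown to the learner,

$$G(P_0,\Theta_\star)\preceq \kappa F^\top F-\tfrac2\kappa I.\tag{2}$$

By Finsler's lemma, (ii) holds for all large $\kappa$ exactly when $G(P_0,\Theta_\star)$ is negative definite on $\ker F$ for some $P_0\succeq0$. In a standard game, by the bounded real lemma, this means that $K_0$ is stabilizing and that the $\ell_2$-gain from $S^{1/2}v$ to $(Q^{1/2}x,R^{1/2}u)$ is below one. This is the usual initialization in robust policy optimization (Zhang et al., 2021). The gain $K_0$ need not be close to $K_\star$.

### 2.2 Riccati Solutions on a Subspace

The following definition covers both the value of the game and the cost of a best response.

**Definition 1.** Let $\mathcal S\subseteq\mathbb R^n$ be a subspace. A symmetric $P_\star$ and a matrix $E\in\mathbb R^{n\times d}$ with $\Pi E=I$ form a *$\kappa$-regular solution on $\mathcal S$* if:

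1. the columns of $E$ lie in $\mathcal S$, and those of $G(P_\star,\Theta_\star)E$ lie in $\mathcal S^\perp$;
2. $\|P_\star\|\le\kappa$, and $\sum_{j\ge0}\|E(\Theta_\star E)^je\|^2\le\kappa\|e\|^2$ for all $e\in\mathbb R^d$.

We then write $J(\mathcal S)=\operatorname{Tr}P_\star$.

This is well defined. Two solutions $(P,E)$ and $(P',E')$ satisfy $P-P'=(\Theta_\star E')^\top(P-P')\,\Theta_\star E$, and both closed loops are stable, so $P=P'$. Every stabilizing solution is $\kappa$-regular for large enough $\kappa$.

For $\mathcal S=\mathbb R^n$ we recover $J^\star$. For $\mathcal S_L=\{z:v=Lx\}$ we recover the Riccati equation of the single-player problem faced against the opponent $v=Lx$.

## 3 Efficient Algorithm for Learning in LQ Games

Given the horizon $T\ge2$ and a confidence level $\delta\in(0,1)$, set

$$\rho=10\kappa^5,\qquad \ell=\lceil7\kappa^4\log(\kappa^4T)\rceil,\qquad H=2\ell+1,$$

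$$b=\sqrt d+\sqrt{2\log\tfrac{3(T+H)}{\delta}},\qquad a=\rho b\sqrt{dH},\qquad r=2\kappa a,$$

$$\beta=2d\Big(\kappa^2+n\log(1+r^2T)+2\log\tfrac{3d}{\delta}\Big),\qquad \mu=\kappa^5\beta\sqrt T.$$

We write $\mathrm{poly}$ for any quantity bounded by a fixed polynomial in $n$, $\kappa$ and $\log(T/\delta)$. All the parameters above except $\mu$ are $\mathrm{poly}$.

---

**Algorithm 1: Optimistic noise response**

Initialize $V_1=I$ and $\hat w_t=0$ for $t\le0$. For $t=1,\dots,T$:

1. If $t=1$ or $\det V_t>2\det V$, begin a new episode:
   - Set $V=V_t$ and compute $\hat\Theta$ from (3).
   - Find a matrix $P$ satisfying (4).
   - For each basis vector $e_i\in\mathbb R^d$, solve (7) with $e=e_i$. Store $\eta_j$ and $p_j$ as the $i$-th columns of matrices $U_j$ and $\Lambda_j$, for $j=1,\dots,H$.
   - If (4) is infeasible, set all $U_j$ and $\Lambda_j$ to zero instead.
2. Play $u_t=K_0x_t+\sum_{j=1}^HU_j\hat w_{t-j}$.
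3. Observe $v_t$ and $x_{t+1}$. Let $\hat w_t$ be the projection of $x_{t+1}-\hat\Theta z_t$ onto the ball of radius $b$ about the origin.
4. Set $V_{t+1}=V_t+z_tz_t^\top$.

---

### 3.1 Estimating parameters

Each episode begins with a norm-constrained ridge regression:

$$\hat\Theta=\operatorname*{arg\,min}_{\|\Theta\|\le\kappa}\ \sum_{s<t}\|\Theta z_s-x_{s+1}\|^2+\|\Theta\|_F^2.\tag{3}$$

The estimate need not approach $\Theta_\star$, and the game it defines need not have a finite value. We measure its uncertainty in direction $z$ by $\omega(z)=\sqrt{\beta\,V^{-1}[z]}$.

### 3.2 Computing a plan via SDPs

Following Cohen et al. (2019), we relax the estimated game by subtracting $\mu V^{-1}$. The first program asks for a certificate that $K_0$ keeps the relaxed cost finite:

$$0\preceq P\preceq\kappa I,\qquad \hat G:=G(P,\hat\Theta)-\mu V^{-1}\ \preceq\ \kappa F^\top F-\tfrac1\kappa I.\tag{4}$$

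This is a semidefinite program (SDP) in $P$. Given a solution, define

$$q(\eta,p,p')=\max_{z:\,Fz=\eta}\Big\{\hat G[z]+2p'^\top\hat\Theta z-2p^\top\Pi z\Big\}.\tag{5}$$

The map $F$ is onto, and $\hat G$ is negative definite on its kernel. Hence $q$ is a quadratic form, computable by one Schur complement. By (4), the expression being maximized is at most $\kappa\|\eta\|^2-\|z\|^2/\kappa+2(\kappa\|p'\|+\|p\|)\|z\|$. Therefore

$$q(\eta,p,p')\le2\kappa^3\,\|(\eta,p,p')\|^2.\tag{6}$$

The second program plans the response to a unit impulse of noise $e$. Its variables are action offsets $\eta_1,\dots,\eta_H\in\mathbb R^k$ and multipliers $p_1,\dots,p_H\in\mathbb R^d$ for the estimated dynamics. With $p_{H+1}=0$, it reads

$$\min_{\|\eta\|^2+\|p\|^2\le\rho^2}\ \phi_e(\eta,p),\qquad \phi_e(\eta,p)=P[e]+2p_1^\top e+\sum_{j=1}^Hq(\eta_j,p_j,p_{j+1}).\tag{7}$$

This is a trust-region problem. For any symmetric $M$, the minimum of $M[y]+2g^\top y$ over $\|y\|\le\rho$ equals the value of the SDP

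$$\min\{\operatorname{Tr}(M\Sigma)+2g^\top y:\ \Sigma\succeq yy^\top,\ \operatorname{Tr}\Sigma\le\rho^2\},$$

and a minimizer can be computed efficiently (Moré and Sorensen, 1983; Boyd and Vandenberghe, 2004, Appendix B). As is customary, we treat these programs as solved exactly.

### 3.3 Playing the plan

The learner superposes its planned responses to the last $H$ noise estimates. The constraint in (7) gives $\sum_j(\|U_j\|_F^2+\|\Lambda_j\|_F^2)\le d\rho^2$, and clipping gives $\|\hat w_t\|\le b$. So however wrong the model is,

$$\|Fz_t\|\le a\qquad\text{in every round.}\tag{8}$$

## 4 Overview of Analysis

**Theorem 2.** *Assume (i) and (ii), and fix any opponent. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\sum_{t=1}^Tc_t\ \le\ T\,J(\mathcal S)+\mathrm{poly}\cdot\sqrt T$$

*simultaneously for every subspace $\mathcal S$ that contains $z_1,\dots,z_T$ and has a $\kappa$-regular solution. In each round the algorithm solves at most $d+2$ convex programs, each of size polynomial in $n$, $\kappa$ and $\log T$.*

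The bound does not depend on the size of the opponent's actions. The rate $\sqrt T$ is optimal already when $D=0$ (Simchowitz and Foster, 2020). We have not optimized the polynomial factor.

**Corollary 3.** *Consider a standard game with $\|\Theta_\star\|,\|C\|\le\kappa$ and a $\kappa$-regular solution on $\mathbb R^n$. Each of the following holds with probability at least $1-\delta$.*

*(a) Under (i) and (ii), a minimizer running Algorithm 1 has $R_T\le\mathrm{poly}\cdot\sqrt T$ against any opponent.*

*(b) If moreover the opponent plays $v_t=Lx_t$ for an unknown $L$, and $\mathcal S_L$ has a $\kappa$-regular solution, then the same bound holds with $J(\mathcal S_L)$ in place of $J^\star$.*

*(c) Suppose $Q,R\succeq\frac2\kappa I$ and $S\preceq\frac\kappa2I$. A maximizer running Algorithm 1 with cost $-C$ and initial gain zero has $R_T\ge-\mathrm{poly}\cdot\sqrt T$ against any minimizer.*

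So the maximizer needs no initial gain at all. If both players run the algorithm independently, then $|R_T|\le\mathrm{poly}\cdot\sqrt T$ with probability at least $1-2\delta$. This is the two-sided guarantee studied by Wang et al. (2026), now without an excitation condition. Unlike that work, we make no claim that the parameter estimates converge.

The rest of this section states the steps of the proof. Fix $\mathcal S$, $P_\star$ and $E$ as in the theorem, and put $J=J(\mathcal S)$, so that $|J|\le d\kappa$. Lemma 7 is proved in Section 5, and the remaining statements in Appendix B.

### 4.1 The good event

For the analysis, extend the noise by independent standard Gaussian vectors $w_{1-H},\dots,w_0$. Put

$$\xi_t=(w_t,w_{t-1},\dots,w_{t-H})\in\mathbb R^{d'},\qquad d'=d(H+1),\qquad Z_t=\sum_{s=1}^{t-1}w_sz_s^\top .$$

**Lemma 4.** *With probability at least $1-\delta$, the following all hold:*

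- *(E1) $\|w_t\|\le b$ for $1-H\le t\le T$;*
- *(E2) $\|Z_tV_t^{-1/2}\|_F^2\le d\log\det V_t+2d\log(3d/\delta)$ for $1\le t\le T$;*
- *(E3) $\big\|\sum_{t\in\mathcal I}(\xi_t\xi_t^\top-I)\big\|\le\mathrm{poly}\cdot\sqrt T$ for every interval $\mathcal I\subseteq\{1,\dots,T\}$.*

Call this event $\mathcal E$. It does not involve $\mathcal S$, and the remainder of the argument is deterministic on $\mathcal E$.

### 4.2 Large states

The opponent can make the state as large as it likes, so we cannot bound it. We show instead that the opponent pays for doing so.

**Lemma 5.** *On $\mathcal E$, in every round,*

$$c_t-J\le P_0[x_t]-P_0[x_{t+1}]+\tfrac1\kappa\big(r^2-\|z_t\|^2\big).$$

Summing over $t$ shows that $\sum_t(c_t-J)\le0$ unless

$$\sum_{t=1}^T\|z_t\|^2\le r^2T.\tag{9}$$

We may therefore assume (9) from now on.

### 4.3 Parameter estimation

**Lemma 6.** *On $\mathcal E$ and under (9):*

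1. *The number of episodes is $N\le1+n\log_2(1+r^2T)$.*
2. *In every episode, $\|(\hat\Theta-\Theta_\star)z\|\le\omega(z)$ for all $z\in\mathbb R^n$.*
3. *The sum of $\omega(z_t)^2$ over all rounds of an episode but its last is at most $\beta$.*
4. *In every round $\|\hat w_t-w_t\|\le\omega(z_t)$. Moreover, $\sum_{t=1-H}^T\|\hat w_t-w_t\|^2\le\mathrm{poly}$.*
5. *$\|Z_t\|_F\le r\sqrt{\beta T}$ for $1\le t\le T$.*

### 4.4 Optimism of the relaxed program

The central lemma says that a bounded noise response, with bounded multipliers, secures $J$ in the relaxed game. It needs no lower bound on $V$ beyond $V\succeq I$.

**Lemma 7.** *On $\mathcal E$ and under (9), program (4) is feasible in every episode. For every feasible $P$ and every unit vector $e$, the value of (7) is at most $P_\star[e]+6\rho/\sqrt T$.*

### 4.5 Regret analysis

Call round $t$ *calm* if $\|z_t\|\le r$. Between two calm rounds of one episode, the learner pays little more than its plan predicts.

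**Lemma 8.** *On $\mathcal E$ and under (9), if $s\le s'$ are calm rounds of the same episode, then*

$$\sum_{t=s}^{s'-1}(c_t-J)\le\mathrm{poly}\cdot\sqrt T.$$

**Proof of Theorem 2.** Assume $\mathcal E$ and (9). Suppose that $N'\le N$ episodes contain a calm round. Let $s_i$ and $s_i'$ be the first and last calm rounds of the $i$-th such episode. Lemma 8 bounds the contribution of each interval $[s_i,s_i')$.

The other rounds form the intervals

$$[1,s_1),\quad[s_1',s_2),\quad\dots,\quad[s_{N'}',T+1).$$

Each of these starts from a state of norm at most $r$, and only its first round can be calm. By Lemma 5 and $0\preceq P_0\preceq\kappa I$, each contributes at most $\kappa r^2+r^2/\kappa$. Hence

$$\sum_{t=1}^T(c_t-J)\le N\cdot\mathrm{poly}\cdot\sqrt T+2(N+1)\kappa r^2,$$

and $N$ is $\mathrm{poly}$ by Lemma 6. The claim about computation follows from Section 3. ∎

## 5 The Relaxed Program

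This section proves Lemma 7. Fix an episode and put $\nu=\kappa^5\sqrt T$, so that $\mu V^{-1}[z]=\nu\,\omega(z)^2$. By (1) and Lemma 6(2), every symmetric $P$ with $\|P\|\le\kappa$ satisfies

$$G(P,\hat\Theta)[z]-\mu V^{-1}[z]\le G(P,\Theta_\star)[z]+2\kappa^2\|z\|\,\omega(z)-\nu\,\omega(z)^2.\tag{10}$$

All the data lie in $\mathcal S$, so $V$ preserves $\mathcal S$ and is the identity on $\mathcal S^\perp$. Since $\beta\ge1$,

$$\operatorname{dist}(z,\mathcal S)\le\omega(z).\tag{11}$$

**Feasibility.** We have $2\kappa^2\|z\|\omega(z)\le\|z\|^2/\kappa+\kappa^5\omega(z)^2$. Thus (2) and (10) show that $P_0$ satisfies (4).

Now let $P$ be any solution of (4), and let $e$ be a unit vector.

**Step 1: a candidate plan.** Let $z_j^\star=E(\Theta_\star E)^{j-1}e$ and $\tau_h=\sum_{j\ge h}\|z_j^\star\|^2$. Regularity gives $\tau_1\le\kappa$ and

$$\tau_h\le\kappa\|\Pi z_h^\star\|^2\le\kappa(\tau_h-\tau_{h+1}).$$

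Hence $\tau_{h+1}\le(1-1/\kappa)\tau_h$, and

$$\tau_h\le\kappa e^{-\ell/\kappa}\le\frac1{\kappa^3T}\qquad\text{for }h>\ell.\tag{12}$$

Take $\eta_j=Fz_j^\star$. Then $\|\eta\|^2\le\kappa^3$, so $(\eta,p)$ is feasible for (7) whenever $\|p\|\le\rho/2$.

**Step 2: eliminating the multipliers.** For the rest of this section, $z=(z_1,\dots,z_H)$ is a variable ranging over sequences with $Fz_j=\eta_j$. Define

$$f_h(z)=P[e]+\sum_{j=1}^h\hat G[z_j],\qquad \hat s_1=e-\Pi z_1,\qquad \hat s_j=\hat\Theta z_{j-1}-\Pi z_j\quad(2\le j\le H).$$

By (5), $\phi_e(\eta,p)=\max_z\{f_H(z)+2\sum_jp_j^\top\hat s_j\}$. The expression in braces is concave in $z$ and affine in $p$, and $p$ ranges over a compact convex set. The minimax theorem (Sion, 1958) gives

$$\min_{\|p\|\le\rho/2}\phi_e(\eta,p)=\sup_z\big\{f_H(z)-\rho\|\hat s\|\big\}.$$

It remains to bound the right-hand side for each $z$. By (4),

$$\hat G[z_j]\le\kappa^3\|z_j^\star\|^2-\|z_j\|^2/\kappa.\tag{13}$$

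If $\|z\|>\kappa^3$, this gives $f_H(z)\le\kappa+\kappa^4-\kappa^5\le-\kappa\le P_\star[e]$. So assume $\|z\|\le\kappa^3$.

**Step 3: comparison with the true game.** Write

$$\zeta_j=z_j-z_j^\star,\quad \omega_j=\omega(z_j),\quad G_\star=G(P_\star,\Theta_\star),\quad M_1=P-P_\star,\quad M_2=P_\star-P_0 .$$

Then $\|\zeta\|\le2\kappa^3$, $\|G_\star\|\le2\kappa^3$ and $\|M_1\|,\|M_2\|\le2\kappa$.

The first-order effect of the deviation $\zeta_j$ is small. Indeed $z_j^\star\in\mathcal S$ and $G_\star z_j^\star\in\mathcal S^\perp$, so (11) gives

$$G_\star[z_j]=G_\star[\zeta_j]+2z_j^\top G_\star z_j^\star\le G_\star[\zeta_j]+4\kappa^3\|z_j^\star\|\,\omega_j .$$

The second-order effect is controlled by $K_0$. Since $F\zeta_j=0$, assumption (2) gives $G(P_0,\Theta_\star)[\zeta_j]\le0$, that is,

$$G_\star[\zeta_j]\le M_2[\Theta_\star\zeta_j]-M_2[\Pi\zeta_j].$$

Combining these two bounds with (10),

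$$\begin{aligned}\hat G[z_j]\le{}&M_1[\Theta_\star z_j]-M_1[\Pi z_j]+M_2[\Theta_\star\zeta_j]-M_2[\Pi\zeta_j]\\&+\big(2\kappa^2\|z_j\|+4\kappa^3\|z_j^\star\|\big)\omega_j-\nu\omega_j^2.\end{aligned}\tag{14}$$

Define $s_j$ like $\hat s_j$, with $\Theta_\star$ in place of $\hat\Theta$. Then $\Pi z_1+s_1=e$ and $\Pi\zeta_1+s_1=0$. For $j\ge2$,

$$\Pi z_j+s_j=\Theta_\star z_{j-1},\qquad \Pi\zeta_j+s_j=\Theta_\star\zeta_{j-1}.$$

Fix $h\le H$ and let $\Omega^2=\sum_{j\le h}\omega_j^2$. Sum (14) over $j\le h$, and use $P[e]=P_\star[e]+M_1[e]$ and the Cauchy–Schwarz inequality:

$$\begin{aligned}f_h(z)\le{}&P_\star[e]+\sum_{j\le h}\Big(M_1[\Pi z_j+s_j]-M_1[\Pi z_j]+M_2[\Pi\zeta_j+s_j]-M_2[\Pi\zeta_j]\Big)\\&+M_1[\Theta_\star z_h]+M_2[\Theta_\star\zeta_h]+4\kappa^5\Omega-\nu\Omega^2 .\end{aligned}$$

Lemma 6(2) gives $\|(s_1,\dots,s_h)\|\le\|\hat s\|+\Omega$. So by (1), the sum on the first line is at most

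$$2\kappa\big((1+\kappa^4+\kappa^3)+(2\kappa^4+2\kappa^3)\big)(\|\hat s\|+\Omega)\le10\kappa^5(\|\hat s\|+\Omega).$$

The two terminal terms add up to at most $6\kappa^3\|z_h\|^2+4\kappa^3\|z_h^\star\|^2$. Also $\rho=10\kappa^5$ and $14\kappa^5\Omega-\nu\Omega^2\le49\kappa^5/\sqrt T$. Therefore

$$f_h(z)-\rho\|\hat s\|\le P_\star[e]+\frac{49\kappa^5}{\sqrt T}+6\kappa^3\|z_h\|^2+4\kappa^3\|z_h^\star\|^2.\tag{15}$$

**Step 4: choosing where to stop the comparison.** Let $\sigma_h=\sum_{j=h}^H\|z_j\|^2$, with $\sigma_{H+1}=0$. Add (13) for $j>h$ to (15), and apply (12). For every $h$ with $\ell<h\le H$ we get

$$f_H(z)-\rho\|\hat s\|\le P_\star[e]+\frac{49\kappa^5}{\sqrt T}+\frac4T+\Big(6\kappa^3\|z_h\|^2-\frac{\sigma_{h+1}}\kappa\Big).$$

If the last bracket is nonpositive for some $h\in\{\ell+1,\dots,2\ell\}$, choose that $h$. Otherwise $\sigma_h\ge(1+\frac1{6\kappa^4})\sigma_{h+1}$ for each of these $\ell$ indices, and so

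$$\|z_H\|^2=\sigma_H\le\kappa^6e^{-\ell/(7\kappa^4)}\le\kappa^2/T.$$

In that case choose $h=H$, for which the bracket is at most $6\kappa^5/T$. Either way,

$$f_H(z)-\rho\|\hat s\|\le P_\star[e]+\frac{60\kappa^5}{\sqrt T}=P_\star[e]+\frac{6\rho}{\sqrt T}.\qquad∎$$

## 6 Necessity of the Assumptions

For a single controller, a stabilizing initial gain is enough. We show that it is not enough in a game, and that the learner cannot rely on the states alone.

**Theorem 9.** *Consider scalar standard games with $Q=R=S=1$, and any learner, possibly randomized.*

*(a) Let $A=\pm\frac12$, $B=2$ and $D=\frac9{10}$. The zero gain stabilizes both games, and each satisfies (i) and (ii) for some $K_0$ and $\kappa$. Suppose the learner knows everything except the sign. Then for all $T\ge3$ and $M>0$, there is a fixed opponent sequence such that, in one of the two games, $R_T>M$ with probability at least $1/3$.*

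*(b) Let $A=\frac12$, $B=\pm\frac14$ and $D=\frac14$. Both games satisfy (i) and (ii) with $K_0=0$ and some $\kappa$. Suppose the learner knows everything except the sign, but observes only the states and its own actions. Then for all large $T$, in one of the two games a linear opponent forces $R_T\ge T/25$ with probability at least $1/3$.*

The proof is in Appendix C. We leave open the intermediate model in which $c_t$ is revealed but $v_t$ is not.

## A Concentration Inequalities

**Theorem 10** (Abbasi-Yadkori, Pál and Szepesvári, 2011). *Let $z_t$ be $\mathcal F_{t-1}$-measurable vectors. Let $\epsilon_t$ be $\mathcal F_t$-measurable and standard Gaussian given $\mathcal F_{t-1}$. Put $V_t=I+\sum_{s<t}z_sz_s^\top$. With probability at least $1-\delta$, for all $t$,*

$$V_t^{-1}\Big[\sum_{s<t}\epsilon_sz_s\Big]\le\log\det V_t+2\log(1/\delta).$$

**Theorem 11** (Laurent and Massart, 2000; Bechar, 2009). *Let $g$ be a standard Gaussian vector, $M$ a symmetric matrix and $\lambda>0$. With probability at least $1-2e^{-\lambda}$,*

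$$|M[g]-\operatorname{Tr}M|\le2\|M\|_F\sqrt\lambda+2\|M\|\lambda .$$

## B Proofs of Section 4

### B.1 Proof of Corollary 3

Parts (a) and (b) are Theorem 2 with $\mathcal S=\mathbb R^n$ and $\mathcal S=\mathcal S_L$.

For (c), exchange the roles of $u$ and $v$, and replace $C$ by $-C$. With initial gain zero, $Fz=v$. The choice $P_0=0$ satisfies (2), because

$$-Q[x]-R[u]+S[v]\le\kappa\|v\|^2-\tfrac2\kappa\|z\|^2.$$

The pair $(-P_\star,E)$ is a $\kappa$-regular solution of the new game on $\mathbb R^n$, so Theorem 2 applies. ∎

### B.2 Proof of Lemma 4

Each of the three statements fails with probability at most $\delta/3$. For (E1), use $\mathbb P(\|w_t\|>\sqrt d+\sqrt{2\lambda})\le e^{-\lambda}$ and a union bound. For (E2), apply Theorem 10 to each of the $d$ rows of $Z_t$.

For (E3), each entry of $\sum_{t\in\mathcal I}(\xi_t\xi_t^\top-I)$ has the form $M[g]-\operatorname{Tr}M$. Here $g$ collects all the noise coordinates, and $M$ is the symmetric part of a zero–one matrix with $|\mathcal I|$ ones. Thus $\|M\|\le\|M\|_F\le\sqrt T$. Apply Theorem 11 with $\lambda=\log(6d'^2T^2/\delta)$, and take a union bound over entries and intervals. Every entry is then at most $4\lambda\sqrt T$ in absolute value, so the operator norm is at most $4d'\lambda\sqrt T$. ∎

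### B.3 Proof of Lemma 5

By (2), (8) and (E1),

$$\begin{aligned}c_t+P_0[x_{t+1}]-P_0[x_t]&=G(P_0,\Theta_\star)[z_t]+2w_t^\top P_0\Theta_\star z_t+P_0[w_t]\\&\le\kappa a^2-\tfrac2\kappa\|z_t\|^2+2\kappa^2b\|z_t\|+\kappa b^2\\&\le\kappa a^2+\kappa^5b^2+\kappa b^2-\tfrac1\kappa\|z_t\|^2.\end{aligned}$$

Each of $\kappa^5b^2$, $\kappa b^2$ and $|J|$ is at most $\kappa a^2$, and $4\kappa a^2=r^2/\kappa$. ∎

### B.4 Proof of Lemma 6

By (9), $\|V_t\|\le1+r^2T$. The determinant of $V$ more than doubles from one episode to the next, which gives item 1.

By (E2), $\|Z_tV_t^{-1/2}\|_F^2\le\beta/2-d\kappa^2$. Multiplying by $\|V_t\|\le2r^2T$ gives item 5.

The unconstrained minimizer $\bar\Theta$ in (3) satisfies $\bar\Theta-\Theta_\star=(Z_t-\Theta_\star)V_t^{-1}$. Hence

$$\|(\bar\Theta-\Theta_\star)V_t^{1/2}\|_F^2\le2(\beta/2-d\kappa^2)+2d\kappa^2=\beta .$$

In this weighted norm, $\hat\Theta$ is the projection of $\bar\Theta$ onto a convex set containing $\Theta_\star$. It therefore obeys the same bound, which gives item 2.

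If an episode has first round $\tau$ and last round $\tau'$, then

$$1+\sum_{t=\tau}^{\tau'-1}V_\tau^{-1}[z_t]\le\det\big(V_\tau^{-1/2}V_{\tau'}V_\tau^{-1/2}\big)\le2 .$$

This is item 3.

Finally, $w_t$ lies in the ball of radius $b$, and projection onto that ball is nonexpansive. So $\|\hat w_t-w_t\|\le\min\{\omega(z_t),2b\}$. Use the bound $2b$ in the last round of each episode, and item 3 in the other rounds. The sum in item 4 is then at most $Hb^2+N(\beta+4b^2)$. ∎

### B.5 Proof of Lemma 8

All matrices below belong to the episode containing $s$ and $s'$. Sums over $t$ run from $s$ to $s'-1$. They omit the last round of the episode, so $\sum_t\omega(z_t)^2\le\beta$.

**The plan as a quadratic form.** With $\Lambda_{H+1}=0$, define

$$\eta_t=\sum_{j=1}^HU_j\hat w_{t-j},\qquad p_t=\sum_{j=1}^H\Lambda_j\hat w_{t-j},\qquad \bar p_t=\sum_{j=1}^H\Lambda_{j+1}\hat w_{t-j}.$$

Then $Fz_t=\eta_t$, $p_{t+1}=\bar p_t+\Lambda_1\hat w_t$ and $\|p_t\|\le a$. The vectors $\eta_t,p_t,\bar p_t,p_{t+1}$ are fixed linear functions of $\hat\xi_t=(\hat w_t,\dots,\hat w_{t-H})$. Let $\Gamma$ be the symmetric matrix of the quadratic form

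$$\Gamma[\hat\xi_t]=P[\hat w_t]+2p_{t+1}^\top\hat w_t+q(\eta_t,p_t,\bar p_t).$$

Evaluating this form on the standard basis shows that $\operatorname{Tr}\Gamma$ is the sum of the values of (7) for $e=e_1,\dots,e_d$. By Lemma 7,

$$\operatorname{Tr}\Gamma\le J':=J+6d\rho/\sqrt T .$$

By (6), $\Gamma\preceq\gamma I$ for $\gamma=5\kappa^3d\rho^2$. Also $|J'|\le\gamma$.

The matrix $\Gamma$ may have very large negative eigenvalues, so we replace it by a bounded majorant. Let $\Gamma'$ be a convex combination of $\Gamma$ and $\gamma I$ whose trace is $J'$. Then $\Gamma\preceq\Gamma'\preceq\gamma I$, and

$$\|\Gamma'\|_*\le\gamma d'+\operatorname{Tr}(\gamma I-\Gamma')\le3\gamma d'.$$

**One round.** Let $\Phi_t(x)=P[x]+2p_t^\top x$ and $\hat x_{t+1}=\hat\Theta z_t+\hat w_t$. Whatever the opponent plays, $z_t$ is feasible in (5) with $\eta=\eta_t$. Hence

$$c_t\le\Phi_t(x_t)-P[\hat\Theta z_t]-2\bar p_t^\top\hat\Theta z_t+q(\eta_t,p_t,\bar p_t)+\mu V^{-1}[z_t].$$

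Expanding $\Phi_{t+1}(\hat x_{t+1})$ and using $\Gamma\preceq\Gamma'$ turns this into

$$\begin{aligned}c_t\le{}&\big(\Phi_t(x_t)-\Phi_{t+1}(x_{t+1})\big)+\big(\Phi_{t+1}(x_{t+1})-\Phi_{t+1}(\hat x_{t+1})\big)\\&+\mu V^{-1}[z_t]+2\hat w_t^\top(P+\Lambda_1^\top)\hat\Theta z_t+\Gamma'[\hat\xi_t].\end{aligned}$$

**Summation.** We bound the sums of these five terms in order.

1. The first telescopes. Since $s$ and $s'$ are calm, its sum is at most $\kappa r^2+4ar$.

2. By Lemma 6, $\|x_{t+1}-\hat x_{t+1}\|\le2\omega(z_t)$. Both vectors have norm at most $\kappa\|z_t\|+b$. By (1), (9) and Cauchy–Schwarz, the second sum is at most
$$4\sum_t\omega(z_t)\big(\kappa^2\|z_t\|+\kappa b+a\big)\le4\sqrt{\beta T}\,(\kappa^2r+\kappa b+a).$$

3. The third sum is at most $\mu=\kappa^5\beta\sqrt T$.

4. We have $\sum_t\hat w_tz_t^\top=Z_{s'}-Z_s+\sum_t(\hat w_t-w_t)z_t^\top$. By Lemma 6 and (9), its Frobenius norm is at most $3r\sqrt{\beta T}$. Also $\|(P+\Lambda_1^\top)\hat\Theta\|_F\le2\kappa\rho\sqrt d$. So the fourth sum is at most $12\kappa\rho r\sqrt{d\beta T}$.

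5. The fifth sum is at most
$$(s'-s)J'+3\gamma d'\,\Big\|\sum_t(\hat\xi_t\hat\xi_t^\top-I)\Big\|.$$
Both $\xi_t$ and $\hat\xi_t$ have norm at most $b\sqrt{H+1}$, so
$$\Big\|\sum_t(\hat\xi_t\hat\xi_t^\top-\xi_t\xi_t^\top)\Big\|\le2b(H+1)\sqrt T\,\Big(\sum_{j=1-H}^T\|\hat w_j-w_j\|^2\Big)^{1/2}.$$
By Lemma 6(4) and (E3), the fifth sum is therefore at most $(s'-s)J+\mathrm{poly}\cdot\sqrt T$.

Adding the five bounds proves the lemma. ∎

## C Proofs of Section 6

For scalar games with $Q=R=S=1$, the Riccati equation and the equilibrium closed loop are

$$P_\star=1+\frac{A^2P_\star}{1+(B^2-D^2)P_\star},\qquad \Theta_\star E=\frac{A}{1+(B^2-D^2)P_\star}.$$

In both parts we run the two games with the same noise and the same internal randomness of the learner.

**Proof of Theorem 9(a).** Take $K_0=\mp\frac14$ and $P_0=\frac98$. On $\ker F$ the form $G(P_0,\Theta_\star)$ equals $-\frac1{16}x^2-\frac{71}{800}v^2$, so (ii) holds for large $\kappa$. Both games have the same stabilizing solution $P_\star\in[1,\frac98]$, and hence the same finite value.

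Let $v_1=h$ and $v_t=0$ for $t\ge2$. Since $x_1=0$, the state $x_2=\frac9{10}h+2u_1+w_1$ is the same in both games, and so is $u_2$. The two values of $x_3$ therefore differ by $x_2$. In one of the games $x_3^2\ge x_2^2/4$, and the total cost there is at least

$$\tfrac54\big(\tfrac9{10}h+2u_1+w_1\big)^2-h^2 .$$

The coefficient of $h^2$ is $\frac1{80}$, and the law of $(u_1,w_1)$ does not depend on $h$. For large $h$, the larger of the two regrets thus exceeds $M$ with probability at least $2/3$. By a union bound, one fixed game has $R_T>M$ with probability at least $1/3$. ∎

**Proof of Theorem 9(b).** Take $K_0=0$ and $P_0=2$. On $\ker F$ the form $G(P_0,\Theta_\star)$ equals $-\frac12x^2+\frac12xv-\frac78v^2$, which is negative definite. Since $B^2=D^2$, both games have value $J^\star=\frac43$.

In the game with $B=\pm\frac14$, let the opponent play $v_t=\frac15x_t\mp u_t$. In both games the state then follows $x_{t+1}=\frac{11}{20}x_t+w_t$. The learner sees the same states and takes the same actions in both. The average of the two costs in round $t$ is

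$$x_t^2+u_t^2-\tfrac1{25}x_t^2-u_t^2=\tfrac{24}{25}x_t^2 .$$

By the ergodic theorem, $\frac1T\sum_tx_t^2\to\frac{400}{279}$ almost surely. So the average of the two values of $R_T/T$ tends to

$$\tfrac{24}{25}\cdot\tfrac{400}{279}-\tfrac43=\tfrac4{93}>\tfrac1{25}.$$

For large $T$, the larger of the two regrets exceeds $T/25$ with probability at least $2/3$. A union bound finishes the proof. ∎
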